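# Uniqueness of the Limit Cycle in Two-Strategy Replicator-Mutator Dynamics with Monotone Environmental Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutations can create a limit cycle in a two-strategy game coupled to a logistic resource. For games in which cooperation dominates when the resource is depleted and defection dominates when it is abundant, Gong, Yao, Gao and Cao proved that this cycle is unique and almost globally stable, provided the parameters satisfy two equalities. We remove both equalities and determine the global dynamics of their model for every positive mutation rate. The cycle exists exactly below the Hopf threshold, and it is hyperbolic. For rare mutations we find its period up to a bounded error, and its multiplier and its distances to the boundary up to bounded factors. The bound of one closed orbit extends to unequal mutation rates and to payoffs of any sign, as long as the effect of the resource on the advantage of cooperation does not change sign with the population state. For every such effect that does change sign, suitable values of the other parameters give two limit cycles. Finally, for balanced feedback, we determine exactly which constant incentives make the interior equilibrium almost globally stable.

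## 1. Introduction

In many social and biological systems, the players of a game change a shared resource, and the resource changes their payoffs. Weitz et al. [10] modeled this loop by coupling the two-strategy replicator equation to a logistic resource equation. Their system can have neutral periodic orbits or an attracting heteroclinic cycle. Limit cycles appear under other resource laws [9], under nonlinear imitation [6], and under mutation [2].

The model with mutation was analyzed by Gong, Yao, Gao and Cao [2]. It has four positive payoff parameters $a,b,c,d$, an enhancement ratio $\theta$, and a mutation rate $\mu$. They found a supercritical Hopf bifurcation at an explicit rate $\mu_1$. Their main global theorem [2, Section 3.4.2] assumes
$$\theta=1\qquad\text{and}\qquad a+c=b+d.$$
It gives a unique, almost globally stable limit cycle for $\mu<\mu_1$, and an almost globally stable equilibrium for $\mu\ge\mu_1$. The cases $\theta\ne1$ and $a+c\ne b+d$ are posed there as open. In those cases, global convergence to the equilibrium is proved only above a second threshold $\mu_0\ge\mu_1$. For small $\mu$, under four further inequalities, they show that at most one cycle lies near the boundary, and they leave its existence undecided. We know of no later solution of these problems.

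In this paper we solve them for all $a,b,c,d,\theta,\mu>0$ (Theorems 6 and 8). The classification follows from a more general result, Theorem 5. It allows unequal mutation rates, any ratio of time scales, and any real payoffs with $(a+c)(b+d)\ge0$, and it states that there is at most one closed orbit, necessarily hyperbolic and stable. Theorem 9 shows that this condition on the pair $(a+c,b+d)$ cannot be weakened.

The new ingredient is a concavity property. When the population is described by the odds of cooperation, a weighted divergence of the vector field is either negative or strictly concave. This makes classical methods applicable. Dulac functions with a free exponent are standard in predator-prey theory [4] and are also used in [2]. Our comparison of divergence integrals along nested orbits is the method of Zhang's uniqueness theorem [12], which Kuang and Freedman [5] applied to Gause systems. We give the comparison in full, in a form that also yields hyperbolicity. Recent criteria of Cao, Chen and Tang [1] give uniqueness and hyperbolicity for systems $\dot x=y-F(x)$, $\dot y=-g(x)$. They do not apply directly, since the Liénard form of the present model is nonlinear in $y$. For rock-paper-scissors games, mutation-induced cycles and the logarithmic growth of their periods are discussed in [7, 11].

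Section 2 presents the model. Section 3 analyzes its closed orbits and global dynamics, Section 4 treats incentives, and Section 5 concludes. Two technical proofs are in the appendices. Standard facts about planar systems can be found in [3, 8].

## 2. Problem Formulation

### 2.1 Environment-dependent payoffs

Let $x\in[0,1]$ be the fraction of cooperators and $r\in[0,1]$ the resource level. The payoff matrix is $(1-r)U^0+rU^1$, where $U^0,U^1$ are real $2\times2$ matrices and cooperation is the first strategy. Put
$$a=U^0_{11}-U^0_{21},\quad b=U^0_{12}-U^0_{22},\quad c=U^1_{21}-U^1_{11},\quad d=U^1_{22}-U^1_{12}.$$
The payoff advantage of cooperation is
$$\pi(x,r)=(1-r)[ax+b(1-x)]-r[cx+d(1-x)].$$
With $A=a+c$ and $B=b+d$, we have $\partial_r\pi=-Ax-B(1-x)$. We call the feedback *monotone* if this derivative does not change sign on $[0,1]$, that is, if $AB\ge0$.

### 2.2 Closed-loop system

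On the invariant square $\mathcal I=[0,1]^2$ we study
$$
\begin{cases}
\dot x=x(1-x)\pi(x,r)+\mu_+(1-x)-\mu_-x,\\
\dot r=\varepsilon r(1-r)[\theta x-(1-x)].
\end{cases}\tag{1}
$$
Throughout, $\theta,\varepsilon,\mu_+,\mu_->0$. The model of [2] is the case $a,b,c,d>0$, $\mu_\pm=\mu$, $\varepsilon=1$.

The substitution $(x,r)\mapsto(1-x,1-r)$ preserves the form of (1) and acts on the parameters by
$$(a,b,c,d,\theta,\varepsilon,\mu_+,\mu_-)\mapsto(d,c,b,a,1/\theta,\varepsilon\theta,\mu_-,\mu_+).\tag{2}$$

The sides $r=0,1$ are invariant, and the field points inward on the sides $x=0,1$. Hence all closed orbits lie in the open square. We call an equilibrium or a cycle *almost globally stable* if it is asymptotically stable and attracts every nonconstant orbit with $0<r(0)<1$.

## 3. System Dynamics and Bifurcations

Sections 3.1–3.3 use the following hypothesis, which holds in the model of [2].

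**Assumption 1.** $A\ge0$, $B\ge0$ and $A+B>0$.

### 3.1 Reduction and concavity

Set $z=x/(1-x)$ and multiply the vector field by $1+z$. On $D=(0,\infty)\times(0,1)$, system (1) becomes
$$\dot z=N(z)-r\,m(z),\qquad \dot r=r(1-r)g(z),\tag{3}$$
where
$$N=z(az+b)+(1+z)^2(\mu_+-\mu_-z),\qquad m=z(Az+B),\qquad g=\varepsilon(\theta z-1).$$
This is valid for all real payoffs. Under Assumption 1 we have $m>0$, and we define
$$F=N/m,\qquad h=mF'.$$

**Lemma 1.** *Under Assumption 1, either $h<0$ on $(0,\infty)$ or $h''<0$ on $(0,\infty)$.*

*Proof.* Write $N=\mu_++n_1z+n_2z^2-\mu_-z^3$. Then
$$h=N'-\frac Nz-\frac{AN}{Az+B}=-\frac{\mu_+}z+n_2z-2\mu_-z^2-\frac{AN}{Az+B}.$$
If $A=0$, this gives $h''<0$. If $A>0$, put $z_0=-B/A\le0$ and $K=N(z_0)$. Dividing $N$ by $z-z_0$ gives
$$h=-\frac{\mu_+}z-\mu_-z^2-\frac K{z-z_0}+(\text{an affine function of }z).$$
Thus $h''<0$ if $K\ge0$. If $K<0$, then $B>0$, because $N(0)>0$. In that case partial fractions give
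$$F=\text{const}-\frac{\mu_-}Az+\frac{\mu_+}{Bz}+\frac{|K|}{B(z-z_0)}.$$
Hence $F'<0$ and $h<0$. ∎

Let $x^*=1/(1+\theta)$, $z^*=1/\theta$, and
$$r^*=F(z^*)=\frac{\theta(a+\theta b)+(1+\theta)^2(\theta\mu_+-\mu_-)}{\theta(A+\theta B)}.\tag{4}$$
An interior equilibrium exists exactly when $0<r^*<1$, and it is then $q^*=(x^*,r^*)$. The Jacobian of (3) at $q^*$ has determinant $\varepsilon\theta m(z^*)r^*(1-r^*)>0$ and trace $h(z^*)$. The trace has the sign of $\tau:=(Az^*+B)^2F'(z^*)$, and differentiation gives
$$\tau=ad-bc-(1+\theta)\Big(\mu_+[2A+(\theta-1)B]+\frac{\mu_-}{\theta^2}[(1-\theta)A+2\theta B]\Big).\tag{5}$$
Every closed orbit surrounds an equilibrium, so we assume $0<r^*<1$ until the end of Section 3.3.

We next describe how orbits turn around $q^*$. Put $W=F(z)-r$. Then $\dot z=mW$, and $\dot W=-r(1-r)g$ on the curve $W=0$. Orbits can therefore pass between the four regions
$$\{z<z^*,W<0\},\quad\{z<z^*,W>0\},\quad\{z>z^*,W>0\},\quad\{z>z^*,W<0\}$$
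only in this cyclic order. Both coordinates are monotone in each region. So a forward orbit contained in a compact subset of $D\setminus\{q^*\}$ keeps returning to the section
$$\Sigma=\{z=z^*,\ r^*<r<1\}.$$
The return map $P$ is increasing, so a closed orbit meets $\Sigma$ once. If its $z$-range is $[z_1,z_2]$, it consists of two graphs $r=\rho_\pm(z)$ with $\rho_-<F<\rho_+$ on $(z_1,z_2)$.

For $\lambda\in\mathbb R$, define
$$\varphi=\frac{r^{-\lambda-1}(1-r)^{\lambda-1}}{m(z)},\qquad \ell=h-\lambda g.$$
The vector field $X$ of (3) satisfies
$$\operatorname{div}(\varphi X)=\varphi\,\ell(z).\tag{6}$$
We parametrize $\Sigma$ by the flux $\sigma=\int_{r^*}^r\varphi|\dot z|\,dr$. In this coordinate, Liouville's formula for the return map of $\varphi X$ reads
$$\log P'(\sigma)=\int_{\gamma_\sigma}\ell\,dt.\tag{7}$$
Here $\gamma_\sigma$ is the arc from $\sigma$ to $P(\sigma)$, and $t$ is the time of (3).

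### 3.2 Non-existence of closed orbits

**Lemma 2.** *Under Assumption 1, if $0<r^*<1$ and $\tau\le0$, then there is no closed orbit and $q^*$ is asymptotically stable.*

*Proof.* If $h<0$, take $\lambda=0$. Otherwise $h$ is strictly concave, and we take $\lambda=h'(z^*)/(\varepsilon\theta)$. Then
$$\ell(z)=h(z)-h'(z^*)(z-z^*)<h(z^*)\le0\qquad(z\ne z^*).$$
In both cases, (6) and the Bendixson-Dulac criterion exclude closed orbits.

If $\tau<0$, then $q^*$ is a hyperbolic sink. If $\tau=0$, its eigenvalues are nonzero and purely imaginary, so $P$ is defined for small $\sigma>0$ and $P(0+)=0$. By (7), $P'<1$. Hence $P(\sigma)<\sigma$, and $q^*$ is asymptotically stable. ∎

### 3.3 Uniqueness and hyperbolicity

**Lemma 3.** *Under Assumption 1, if $0<r^*<1$ and $\tau>0$, then there is at most one closed orbit. If it exists, it is hyperbolic and stable.*

*Proof.* Since $h(z^*)>0$, Lemma 1 shows that $h$ is strictly concave.

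*Step 1: choice of the weight.* Let $\Gamma$ be a closed orbit with $z$-range $[z_1,z_2]$, and take $\lambda=h(z_1)/g(z_1)$. Then $\ell$ is strictly concave and $\ell(z_1)=0<\ell(z^*)$. By (6), the integral of $\varphi\ell$ over the interior of $\Gamma$ vanishes. So $\ell$ has a second zero $z_3\in(z^*,z_2)$. It is positive on $(z_1,z_3)$ and negative outside $[z_1,z_3]$. Moreover,
$$\frac{\ell(z)}{z-z^*}=\frac{\ell(z^*)}{z-z^*}+\frac{\ell(z)-\ell(z^*)}{z-z^*},$$
and both terms decrease for $z>z^*$. Thus $\ell/g$ is negative and decreasing on $(z_3,\infty)$.

*Step 2: comparison.* Let $\Gamma$ meet $\Sigma$ at $\sigma_0$, and let $\sigma>\sigma_0$ be in the domain of $P$. The arc $\gamma_\sigma$ lies outside $\Gamma$, so $W\neq0$ on it whenever $z_1\le z\le z_2$. We compare the integrals (7) for the two curves in three regions.

- In $z<z_1$, the arc $\gamma_\sigma$ contributes a negative amount, and $\Gamma$ contributes nothing.
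- In $z_1\le z\le z_3$, use $\ell\,dt=\ell\,|dz|/(m|W|)$. Each curve covers this interval once with $W<0$ and once with $W>0$. At corresponding points, $|W|$ is larger on $\gamma_\sigma$. Since $\ell\ge0$, its contribution is smaller.
- In $z\ge z_3$, both curves are graphs over $r$, and $\ell\,dt=(\ell/g)\,dr/[r(1-r)]$. The arc $\gamma_\sigma$ covers a larger $r$-interval, and it has larger $z$ at each common value of $r$. By Step 1, its contribution is smaller.

To make the comparison quantitative, fix $z_4\in(z_1,z^*)$. Write the initial piece of $\gamma_\sigma$ as $r=\rho(z,\sigma)$ for $z_4\le z\le z^*$. This piece contributes
$$J(\sigma)=\int_{z_4}^{z^*}\frac{\ell(z)\,dz}{m(z)[\rho(z,\sigma)-F(z)]}.$$
The function $\rho$ solves a scalar differential equation in $z$, so $\partial_\sigma\rho>0$ and $J'(\sigma_0)<0$. Applying the pointwise comparisons above to the remaining pieces gives
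$$\log P'(\sigma)-\log P'(\sigma_0)\le J(\sigma)-J(\sigma_0)<0.$$
Consequently,
$$P'(\sigma)<P'(\sigma_0)\quad(\sigma>\sigma_0),\qquad P''(\sigma_0)<0.\tag{8}$$

*Step 3: conclusion.* Let $\Gamma'$ be any closed orbit. As $q^*$ is a hyperbolic source, $P$ is defined on the whole segment of $\Sigma$ between $q^*$ and $\Gamma'$, and it has no fixed points near $q^*$. Hence there is an innermost closed orbit $\Gamma$. We apply Steps 1 and 2 to it.

By the Poincaré-Bendixson theorem, every nonconstant orbit inside $\Gamma$ tends to $\Gamma$. Thus $P(\sigma)>\sigma$ for $\sigma<\sigma_0$, and $P'(\sigma_0)\le1$. If $P'(\sigma_0)=1$, then (8) would give $P(\sigma)<\sigma$ on both sides of $\sigma_0$ near that point. Therefore $P'(\sigma_0)<1$. By (8) again, $P'<1$ between $\Gamma$ and $\Gamma'$, which forces $\Gamma'=\Gamma$. ∎

### 3.4 Global dynamics

The behavior near the sides $r=0,1$ is decided by the condition
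$$\dot x>0\ \text{ on }[0,x^*]\times\{0\},\qquad \dot x<0\ \text{ on }[x^*,1]\times\{1\}.\tag{9}$$
From now on we write $y=\log\frac r{1-r}$. In the time of (1), $\dot y=\varepsilon(x/x^*-1)$.

**Lemma 4.** *Let Assumption 1 hold. If (9) holds, then $0<r^*<1$, and every orbit with $0<r(0)<1$ eventually stays in a compact subset of the open square. If (9) fails, then $r(t)\to0$ or $r(t)\to1$ on a nonempty open set of initial states.*

*Proof.* Suppose that (9) holds. Evaluating it at $x^*$ gives $0<r^*<1$. Since $\mu_\pm>0$, the coordinate $x$ eventually stays away from $0$ and $1$.

Choose $\delta>0$ with $\dot x\ge\delta$ on $[0,x^*+\delta]\times[0,\delta]$. During one stay in the strip $r\le\delta$, an orbit spends time at most $1/\delta$ in $x\le x^*+\delta$, and there $\dot y\ge-\varepsilon$. For the rest of the stay, $\dot y\ge\varepsilon\delta/x^*$. So each stay is finite and lowers $y$ by at most $\varepsilon/\delta$. Hence $r$ stays away from $0$. By (2), it also stays away from $1$.

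Suppose that (9) fails. By (2), we may assume $\dot x\le0$ at $(\bar x,0)$ for some $\bar x\in(0,x^*]$. Since $\dot x$ decreases strictly with $r$, we have $\dot x<0$ on $\{\bar x\}\times(0,1)$. The rectangle $(0,\bar x)\times(0,1)$ is thus positively invariant, and in it $r$ decreases to a limit $r_\infty$. If $r_\infty>0$, then $\dot r=0$ on the $\omega$-limit set, which must be the single point $(x^*,r_\infty)$. This requires $\bar x=x^*$, but then that point is not an equilibrium. Hence $r_\infty=0$. ∎

**Theorem 5.** *Let $a,b,c,d\in\mathbb R$ and $\theta,\varepsilon,\mu_\pm>0$. If $(a+c)(b+d)\ge0$, then (1) has at most one closed orbit, and such an orbit is hyperbolic and stable. If Assumption 1 and (9) hold, then:*

1. *for $\tau>0$, there is exactly one closed orbit, and it is almost globally stable;*
2. *for $\tau\le0$, the equilibrium $q^*$ is almost globally stable.*

*Proof.* Under Assumption 1, the first assertion follows from Lemmas 2 and 3. If $A=B=0$, then $x$ solves an autonomous scalar equation. It would be constant on a closed orbit, making $r$ monotone, so no closed orbit exists. If $A,B\le0$ and $A+B<0$, then $m<0$. The only possible interior equilibrium is then a saddle, and index theory excludes closed orbits.

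Now let Assumption 1 and (9) hold, and take a nonconstant orbit with $0<r(0)<1$. By Lemma 4 and the Poincaré-Bendixson theorem, its $\omega$-limit set either contains $q^*$ or is a closed orbit. For $\tau>0$, it cannot contain the source $q^*$, so it is the unique closed orbit. For $\tau\le0$, Lemma 2 shows that it equals $\{q^*\}$. ∎

For the model of [2], all these conditions reduce to thresholds on $\mu$. Define
$$\Delta=A(1+\theta^2+2\theta^3)+B(2\theta+\theta^2+\theta^4),\qquad \mu_1=\frac{\theta^2(ad-bc)}\Delta,$$
$$\mu_2=\begin{cases}\dfrac{\theta(a+\theta b)}{(1-\theta)(1+\theta)^2},&\theta<1,\\[2mm] \infty,&\theta=1,\\[1mm] \dfrac{\theta(c+\theta d)}{(\theta-1)(1+\theta)^2},&\theta>1.\end{cases}$$
The value $\mu_1$ is the Hopf threshold found in [2].

**Theorem 6.** *Let $a,b,c,d,\theta,\varepsilon>0$ and $\mu_\pm=\mu>0$. Then $\mu_1<\mu_2$, and the following statements hold.*

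1. *If $\mu<\mu_1$, then (1) has exactly one closed orbit $\Gamma_\mu$. It is hyperbolic and almost globally stable.*
2. *If $\mu_1\le\mu<\mu_2$, then $q^*$ is almost globally stable.*
3. *If $\mu\ge\mu_2$, then every orbit with $0<r(0)<1$ converges to the unique equilibrium on $r=1$ when $\theta>1$, and to the unique equilibrium on $r=0$ when $\theta<1$.*

*Proof.* For $\theta>1$, the inequality $\Delta>a(1+\theta^2+2\theta^3)$ gives
$$\mu_1<\frac{\theta^2d}{1+\theta^2+2\theta^3}<\frac{\theta^2d}{(\theta-1)(1+\theta)^2}<\mu_2.$$
The case $\theta<1$ follows from (2), which preserves $\mu_1$ and $\mu_2$.

On the sides $r=0$ and $r=1$, the sign of $\dot x$ is that of
$$N=\mu+(b+\mu)z+(a-\mu)z^2-\mu z^3\quad\text{and}\quad N-m=\mu+(\mu-d)z-(c+\mu)z^2-\mu z^3,$$
respectively. By Descartes' rule, each polynomial has exactly one positive root, where it changes from positive to negative. So (9) is equivalent to $0<r^*<1$, which by (4) is equivalent to $\mu<\mu_2$. Formula (5) becomes $\tau=(\mu_1-\mu)\Delta/\theta^2$. Statements 1 and 2 now follow from Theorem 5.

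For statement 3, we may assume $\theta>1$ by (2). Then $r^*\ge1$, so $N-m\ge0$ on $(0,z^*]$, and $\dot x>0$ on $[0,x^*]\times[0,1)$. While $x\le x^*$, the resource does not increase, so $\dot x$ has a positive lower bound. The orbit therefore enters $x>x^*$ and stays there. Afterwards $r$ increases to a limit. The limit is $1$, because no point $(x^*,r)$ with $r<1$ is an equilibrium. The $\omega$-limit set is thus a compact invariant subset of the side $r=1$. Every point of that side except its equilibrium leaves the square in backward time, so the orbit converges to the equilibrium. ∎

For example, the first simulation in [2] uses $(a,b,c,d)=(3,0.2,0.5,1)$ and $\theta=1$. Here $A\ne B$, so the uniqueness theorem of [2] does not apply. Theorem 6 gives a unique cycle exactly for $0<\mu<29/188$.

### 3.5 Heteroclinic bifurcation

We now follow $\Gamma_\mu$ as $\mu\to0$, using the original time of (1). Fix $a,b,c,d,\theta,\varepsilon>0$, and let $\mu_\pm=\mu$ and $L=\log(1/\mu)$. The notation $f_1\asymp f_2$ means that $f_1/f_2$ lies between two positive constants. Implied constants depend only on the six fixed parameters.

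The next lemma describes one passage through the region $x<x^*$.

**Lemma 7.** *There is $s_0$ such that the following holds for small $\mu$ and $s_0\le s\le L^2$. The orbit starting at $x=x^*$, $y=\varepsilon s$ enters $x<x^*$. It first returns to $x=x^*$ at a time $t_f$, with $y=-\varepsilon s'$, where*
$$s'=\frac{\min\{ds,L\}}b+O(1),\qquad t_f=s+s'+O(1).$$
*On $[0,t_f]$, we have $y(t)=\varepsilon(s-t)+O(1)$ and*
$$x(t)\asymp\begin{cases}e^{-dt}+\mu,&t\le s,\\ e^{b(t-s)}(e^{-ds}+\mu),&t\ge s.\end{cases}\tag{10}$$
*Moreover, $\int_0^{t_f}x\,\mathrm dt=O(1)$ and $\int_0^{t_f}(\mu/x)\,\mathrm dt=ds-bs'+O(1)$.*

*Proof.* See Appendix A. ∎

Define
$$\alpha=\min\Big\{1,\frac{\theta d}c\Big\},\qquad\beta=\min\Big\{1,\frac a{\theta b}\Big\},\qquad\kappa=\Big(\frac{\theta d\beta}c-\alpha\Big)+\Big(\frac{a\alpha}{\theta b}-\beta\Big).$$

**Theorem 8.** *In the setting of Theorem 6, a closed orbit exists for small $\mu$ if and only if $ad>bc$. In that case, as $\mu\to0$, the cycle $\Gamma_\mu$ eventually avoids every compact subset of the open square. Its period is*
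$$T_\mu=(1+\theta)\Big(\frac\alpha{\theta b}+\frac\beta c\Big)\log\frac1\mu+O(1).$$
*Its distances to the four sides satisfy*
$$\min x\asymp\mu^\alpha,\quad\min(1-x)\asymp\mu^\beta,\quad\min r\asymp\mu^{\varepsilon\alpha/b},\quad\min(1-r)\asymp\mu^{\varepsilon\theta\beta/c}.$$
*Its nontrivial Floquet multiplier is $\asymp\mu^\kappa$, and $\kappa>0$.*

*Proof.* The first assertion follows from Theorem 6. Let $ad>bc$. Then
$$\alpha=\min\{1,\theta d\beta/c\},\qquad\beta=\min\{1,a\alpha/(\theta b)\}.\tag{11}$$
So both summands of $\kappa$ are nonnegative. They cannot both vanish, as this would give $ad=bc$.

By (2), Lemma 7 also describes the next passage, through $x>x^*$. For that passage we replace $(b,d,\varepsilon,s)$ by $(c,a,\varepsilon\theta,s'/\theta)$. If $s_1$ is a large constant, $\mu$ is small and $s\in[s_1,L^2]$, the orbit completes a turn at $y=\varepsilon\Pi(s)$, where
$$\Pi(s)=\frac{\min\{as',\theta L\}}c+O(1)=\min\Big\{\frac{ad}{bc}s,\ \frac{\theta\beta}cL\Big\}+O(1).$$
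The map $\Pi$ is continuous by transversality.

Enlarge $s_1$ so that $(ad/(bc)-1)s_1$ exceeds the bound on the error. For small $\mu$ we have $\Pi(s_1)>s_1$ and $\Pi(L^2)<L^2$. Hence $\Pi$ has a fixed point, which corresponds to $\Gamma_\mu$ by uniqueness. By the choice of $s_1$, the minimum at this point is attained by the second term. Together with (11), this gives
$$s=\frac{\theta\beta}cL+O(1),\qquad s'=\frac\alpha bL+O(1).$$

The two passages last $s+s'+O(1)$ and $(s+s')/\theta+O(1)$, which gives $T_\mu$. The extrema of $y$ are $\varepsilon s$ and $-\varepsilon s'$, which gives the estimates for $r$. The estimates for $x$ follow from (10), its mirror image, and (11). On a part of the first passage where $|y|$ is bounded, $|t-s|$ is bounded, so $x\to0$ by (10). Likewise $x\to1$ on such a part of the second passage. Thus $\Gamma_\mu$ eventually avoids each compact subset of the open square.

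Finally, the logarithm of the multiplier is the integral of the divergence over one period. In the coordinates $(\log\frac x{1-x},y)$, the divergence is
$$x(1-x)\partial_x\pi-\mu\frac{1-x}x-\mu\frac x{1-x}.$$
On the first passage it equals $-\mu/x+O(x)+O(\mu)$, with integral $-(ds-bs')+O(1)$. By symmetry, the second passage contributes $-(as'-cs)/\theta+O(1)$. The sum is $-\kappa L+O(1)$. ∎

The heteroclinic theorem in [2, Section 3.3] assumes $a>\theta$, $b<1$, $c<\theta$ and $d>1$. These inequalities imply $ad>bc$, so the cycle whose existence was left open there always exists.

### 3.6 Two limit cycles under non-monotone feedback

Uniqueness can fail for every pair $(A,B)$ not covered by Theorem 5.

**Theorem 9.** *Let $AB<0$ and $\nu>0$. There is $\theta>0$ with the following property. For every $\varepsilon>0$ and all sufficiently small $\mu>0$, there are real payoffs with $a+c=A$ and $b+d=B$ for which (1), with $\mu_+=\nu\mu$ and $\mu_-=\mu$, has a stable limit cycle surrounded by an unstable one.*

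*Proof.* See Appendix B. ∎

The choice $\nu=1$ shows that this happens with equal mutation rates.

## 4. Incentive-based Control

Following [2], suppose that each cooperator receives a constant incentive $u\ge0$. This replaces $\pi$ by $\pi+u$, or equivalently
$$(a,b,c,d)\mapsto(a+u,\,b+u,\,c-u,\,d-u).$$
The last two parameters may become negative, but $A$ and $B$ do not change.

**Theorem 10.** *Let $a,b,c,d,\theta,\varepsilon>0$ and $\mu_\pm=\mu>0$. For every $u\ge0$, the controlled system has at most one closed orbit, and such an orbit is hyperbolic and stable. If $\theta=1$, an interior equilibrium exists exactly for $u<(c+d)/2$. For these $u$, it is almost globally stable if and only if*
$$(A-B)u\ge ad-bc-4\mu(A+B).\tag{12}$$

*Proof.* The first assertion follows from Theorem 5. Let $\theta=1$. By (4), $r^*=(a+b+2u)/(A+B)$, which gives the existence condition. By (5), inequality (12) is equivalent to $\tau\le0$. If it fails, $q^*$ is a source. If it holds, it suffices by Theorem 5 to verify (9).

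The first half of (9) holds because $a+u>0$ and $b+u>0$. On the side $r=1$, we have $\dot x=x(1-x)\psi(x)$, where
$$\psi(x)=-(c-u)x-(d-u)(1-x)+\frac\mu x-\frac\mu{1-x}.$$
With $Q=Ax+B(1-x)>0$, we have $\psi/Q=F-1$. The function $\psi$ is concave on $[1/2,1)$, so there it lies below its tangent $\tilde\psi$ at $1/2$. The derivative of the fractional linear function $\tilde\psi/Q$ has constant sign. At $1/2$ this is the sign of $\tau$. Hence
$$\psi/Q\le\tilde\psi/Q\le r^*-1<0\qquad\text{on }[1/2,1).$$
Since $\dot x=-\mu$ at $x=1$, condition (9) holds. ∎

For $A>B$, global convergence is proved in [2, Section 4.1] above an incentive threshold that can exceed the threshold for local stability. Theorem 10 shows that the local threshold is enough.

## 5. Conclusions and Future Work

We have determined the global dynamics of the model of [2] for all positive parameters. Below the Hopf threshold, a single hyperbolic cycle attracts every nonconstant interior orbit. At and above that threshold, all interior orbits converge to one equilibrium. The thresholds do not depend on the relative speed of the resource. The bound of one closed orbit holds for all monotone feedbacks, including those with unequal mutation rates or constant incentives.

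Two questions remain outside the parameter range of Theorem 6. When $AB<0$, we have shown that two limit cycles occur, but we have not proved that two is the maximum. When Assumption 1 holds, $0<r^*<1$ and $\tau>0$, but (9) fails, there is at most one cycle, and we have not determined when it exists.

## References

[1] C. Cao, H. Chen, Y. Tang. New criteria for upper bounds on the number of limit cycles in Liénard systems. arXiv:2610.30417, 2026.

[2] L. Gong, W. Yao, J. Gao, M. Cao. Limit cycles analysis and control of evolutionary game dynamics with environmental feedback. *Automatica* 145, 2022. arXiv:2205.10734.

[3] J. Guckenheimer, P. Holmes. *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, 1983.

[4] S. B. Hsu. On global stability of a predator-prey system. *Math. Biosci.* 39:1–10, 1978.

[5] Y. Kuang, H. I. Freedman. Uniqueness of limit cycles in Gause-type models of predator-prey systems. *Math. Biosci.* 88:67–84, 1988.

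[6] Y. Liu, L. Cao, B. Wu. General non-linear imitation leads to limit cycles in eco-evolutionary dynamics. arXiv:2210.10552, 2022.

[7] M. Mobilia. Oscillatory dynamics in rock-paper-scissors games with mutations. *J. Theor. Biol.* 264:1–10, 2010.

[8] L. Perko. *Differential Equations and Dynamical Systems*, 3rd ed. Springer, 2001.

[9] A. R. Tilman, J. B. Plotkin, E. Akçay. Evolutionary games with environmental feedbacks. *Nat. Commun.* 11:915, 2020.

[10] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, W. C. Ratcliff. An oscillating tragedy of the commons in replicator dynamics with game-environment feedback. *Proc. Natl. Acad. Sci. USA* 113:E7518–E7525, 2016.

[11] Q. Yang, T. Rogers, J. H. P. Dawes. Demographic noise slows down cycles of dominance. arXiv:1708.00632, 2017.

[12] Z. Zhang. Proof of the uniqueness theorem of limit cycles of generalized Liénard equations. *Appl. Anal.* 23:63–76, 1986.

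## Appendix A. Proof of Lemma 7

Write $\dot x=vx+\mu$, where $v=(1-x)\pi-2\mu$. Since $a,b,c,d>0$, there are $\delta\in(0,1/2)$ and $\eta,M>0$ such that, for $0\le x\le x^*$ and small $\mu$,
$$v\le-\eta\ \text{ if }r\ge1-\delta,\qquad v\ge\eta\ \text{ if }r\le\delta,\qquad v\le M\ \text{ always}.$$
Put $Y=\log\frac{1-\delta}\delta$ and take $s_0>\max\{1,Y/\varepsilon\}$. The coordinate $y$ decreases while $x<x^*$, and
$$y(t)=\varepsilon(s-t)+\frac\varepsilon{x^*}\int_0^tx.\tag{13}$$
We divide the passage into three stages.

1. While $y\ge Y$, we have $\dot x\le-\eta x+\mu$. So $x<x^*$ for $t>0$, and $x\le x^*e^{-\eta t}+\mu/\eta$. By (13) and $\mu s\le\mu L^2\le1$, this stage lasts $s+O(1)$, and the integral of $x$ over it is $O(1)$. At its end, $x=O(e^{-\eta s}+\mu)$.

2. For $s_0$ large and $\mu$ small, the bound $\dot x\le Mx+\mu$ keeps $x\le x^*/2$ for a further time $4Y/\varepsilon$. During this time $\dot y\le-\varepsilon/2$, so $y$ reaches $-Y$.

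3. From then on, $\dot x\ge\eta x+\mu$ until $x=x^*$. This stage lasts $O(L)$, and the integral of $x$ over it is at most $x^*/\eta$.

Hence $t_f=O(L^2)$ and $\int_0^{t_f}x=O(1)$. By (13), $y(t)=\varepsilon(s-t)+O(1)$. Also $t_f>s$, since $y(t_f)<0$.

It follows that $r(t)$ differs from the indicator of $\{t<s\}$ by $O(e^{-\varepsilon|t-s|})$. As $v=b-(b+d)r+O(x)+O(\mu)$, we obtain, uniformly on $[0,t_f]$,
$$\Lambda(t):=\int_0^tv=-d\min\{t,s\}+b\max\{t-s,0\}+O(1).$$
Substituting this into
$$x(t)=e^{\Lambda(t)}\Big(x^*+\mu\int_0^te^{-\Lambda}\Big)$$
gives (10). At $t=t_f$, estimate (10) yields $b(t_f-s)=\min\{ds,L\}+O(1)$, and (13) yields $s'=t_f-s+O(1)$. Finally, integrating $\dot x/x=v+\mu/x$ over the passage gives
$$\int_0^{t_f}\frac\mu x=-\Lambda(t_f)=ds-bs'+O(1).\qquad∎$$

## Appendix B. Proof of Theorem 9

We use the Poincaré-Pontryagin-Melnikov method. The value of $\theta$ chosen below does not depend on $\varepsilon$, so by (2) we may assume $A>0>B$.

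*A family of payoffs.* Put $z_0=-B/A>0$, $z=z_0w$ and $p=\nu/z_0^3$. We work in the region $w>1$, where $m=Az_0^2w(w-1)>0$. For $k\ge0$, let
$$f(w)=-w-\frac pw-\frac k{w-1},\qquad F=\frac12+\frac{\mu z_0}Af(w).$$
Then $mF$ is a cubic polynomial in $z$, with leading coefficient $-\mu$ and constant term $\nu\mu$. It therefore equals $N$ for a unique choice of $a$ and $b$. Set $c=A-a$ and $d=B-b$. Let $\theta=1/(z_0w^*)$, with $w^*\in(1,2)$ to be chosen. System (3) becomes
$$\dot w=Az_0w(w-1)(F-r),\qquad\dot y=\frac\varepsilon{w^*}(w-w^*).$$

*The displacement.* Define $H=G(w)+\Phi(y)$, where
$$G(w)=w^*\log\frac w{w^*}-(w^*-1)\log\frac{w-1}{w^*-1},\qquad\Phi(y)=\frac{Az_0w^*}\varepsilon\log\cosh\frac y2.$$
Since $G'=(w-w^*)/[w(w-1)]$ and $r-\frac12=\frac12\tanh\frac y2$, we have
$$\dot H=\frac{\mu z_0^2w^*}\varepsilon f(w)\,\dot y.$$
For $\mu=0$, the levels $H=E>0$ are closed orbits, traversed counterclockwise. By Green's formula, the change of $H$ over one turn is
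$$\frac{\mu z_0^2w^*}\varepsilon M_k(E)+O(\mu^2),\qquad M_k(E)=\iint_{H\le E}f'(w)\,dw\,dy,\tag{14}$$
uniformly for $E$ in compact subsets of $(0,\infty)$.

*Large levels.* Write $M_k=-S_0+pS_1+kS_2$, where $S_0,S_1,S_2$ are the integrals of $1$, $w^{-2}$ and $(w-1)^{-2}$ over $\{H\le E\}$. As $E\to\infty$, this set lies in a rectangle with $|y|=O(E)$ and $w=O(e^E)$. It contains $\{G\le E-1\}\times\{\Phi\le1\}$. The formula for $G$ therefore gives, for some $C>0$ and large $E$,
$$C^{-1}e^E\le S_0\le CEe^E,\qquad S_1\le CE,\qquad S_2\ge C^{-1}e^{E/(w^*-1)}.$$
Thus $M_0(E)<0$ for large $E$. Since $w^*<2$, we also have $M_k(E)>0$ for large $E$ whenever $k>0$.

*Choice of $w^*$ and $k$.* We claim that $w^*$, $k>0$ and $E_2>0$ can be chosen so that
$$f'(w^*)>0\qquad\text{and}\qquad M_k(E_2)<0.\tag{15}$$

If $p>1$, take $1<w^*<\min\{2,\sqrt p\}$. Both inequalities hold for $k=0$ and a large $E_2$, and they persist for small $k>0$.

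If $p\le1$, start with $k=(w^*-1)^2(1-p/w^{*2})>0$, so that $f'(w^*)=0$. The function $\chi=w(w-1)f'$ satisfies $\chi(w^*)=0$ and
$$\frac{\chi''(w^*)}2=-1-\frac p{w^{*3}}+\frac{1-p/w^{*2}}{w^*-1}.$$
The right side tends to $-3p/8$ as $w^*\to2$. Fix $w^*<2$ for which it is negative. Near $w^*$, the function $\chi$ lies below its tangent, so $f'(w)<\chi'(w^*)G'(w)$ for $w\ne w^*$. The integral of $G'$ over $\{H\le E\}$ is zero. Hence $M_k(E_2)<0$ for a small $E_2$. A slight increase of $k$ now gives (15).

*Conclusion.* By (15) and the estimate for large levels, there are $0<E_1<E_2<E_3$ at which $M_k$ has the signs $+,-,+$. For small $\mu$, the displacement (14) is analytic on $[E_1,E_3]$ and has the same signs at these three points. Its zeros are therefore isolated. It changes from positive to negative at a point of $(E_1,E_2)$, and from negative to positive at a point of $(E_2,E_3)$. These points give a stable limit cycle and an unstable limit cycle surrounding it. ∎
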